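# Regret Bounds for Heavy-Tailed Linear Bandits with Few Noise Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stochastic linear bandit with $N$ actions in dimension $d$ and noise with bounded $p$-th moment, where $1<p<2$ and $q=p/(p-1)$. For polynomially many actions, the minimax regret was recently shown to be of order $\min\{T,F(d,N)T^{1/p}\}$, with $F(d,N)=\sqrt d\,[\log(1+N/d^{q/2})]^{1/q}$. The hard instances let the noise law vary with the action, and we study how much variation is needed. Suppose that the actions share a fixed number $m\ge2$ of additive noise laws, whose assignment is hidden. For large $d$, every $N$, and horizons above a polynomial in $d$, we bound the minimax regret by $O(F(d,\min\{N,d^{m-1}\})T^{1/p})$. We prove a matching lower bound when $m\le3$, when $p>4/3$, or when $m>q+1$. Consequently, three laws reproduce the unrestricted rate on every polynomial range exactly when $p>4/3$, two laws never do, and the number required is of order $1/(p-1)$. For noise of one shape with action-dependent scales and $d\le N\le\mathrm{poly}(d)$, we determine the regret at every horizon within a factor $O(\log d)$. It follows the unrestricted rate until $T=N$, stays flat, and then grows as $d^{1/q}T^{1/p}$.

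## 1 Introduction

A bandit learner sees only the reward of the action it plays, so it must pay to learn about the alternatives. Linear bandits lower this cost by tying all mean rewards to one parameter (Abbasi-Yadkori et al., 2011; Lattimore & Szepesvári, 2020).

Heavy tails weaken this benefit. Without a finite variance, a mean can be determined by events that are rarely observed (Bubeck et al., 2013). Robust estimators suppress those events and so acquire a bias, which linear extrapolation can amplify.

To quantify the effect, let $\mathcal A$ be a known set of at most $N$ actions in the unit ball $B_2^d$, and let $\theta\in B_2^d$ be unknown. Playing $a$ returns a fresh copy of

$$Y=a^\top\theta+\xi_a,\qquad \mathbb E\xi_a=0,\qquad \mathbb E|\xi_a|^p\le1,\qquad 1<p<2.\tag{1.1}$$

Put $q=p/(p-1)$. For fixed $B$, large $d$, and $2\le N\le d^B$, Anonymous (2026) proved that the minimax regret on the hardest action set has order

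$$\min\{T,F(d,N)T^{1/p}\},\qquad F(d,N)=\sqrt d\,\big[\log(1+N/d^{q/2})\big]^{1/q}.\tag{1.2}$$

Thus linearity gives no worst-case advantage up to $d^{q/2}$ actions. The proof varies the law of $\xi_a$ with $a$, and the paper asks whether a common additive law would suffice.

It would not. The median of three pulls has finite variance (Lemma 5.1), and under a common law its bias is the same for all actions. Adding an intercept then gives a finite-variance linear bandit, whose regret grows as $\sqrt T$. We claim no novelty for this observation, but it leads to a quantitative question:

> *How much must the noise vary across actions before the rate (1.2) becomes unavoidable?*

We study two restrictions: a bounded number of laws, and one law with varying scale. Our results, for sufficiently large $d$, are the following.

- **Three laws can defeat linearity.** An equiangular action set with three noise laws forces the rate (1.2) for all $N\le d^2$ and all $T$. If $p>4/3$, it does so on every polynomial range of $N$. The learner may even be told the three laws.
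- **This cannot be pushed much further.** With $m$ laws and $T\ge d^{C(p,m)}$, any finite action set can be reduced to a shortlist of $O(d^{m-1})$ actions. The number of laws needed for (1.2) therefore lies between $\lfloor q/2\rfloor+2$ and $\lfloor q\rfloor+2$.
- **Varying the scale produces a plateau.** For $d\le N\le d^B$, up to a logarithm, one noise shape is as hard as arbitrary noise until $T=N$. The regret then stops growing until $d^{1/q}T^{1/p}$ overtakes it.

**Organization.** Section 2 discusses earlier work and Section 3 states the theorems. Sections 4 and 5 prove the lower and upper bounds. Appendices A and B prove the auxiliary lemmas.

## 2 Related Work

Bubeck et al. (2013) identified the heavy-tailed multi-armed rate $N^{1/q}T^{1/p}$ up to a logarithm, which Wei & Srivastava (2020) removed. For linear rewards, Shao et al. (2018) obtained the exponent $1/p$. Tajdini et al. (2026a) and Zhao et al. (2025) reduced the finite-action factor to $\sqrt d(\log N)^{1/q}$. These guarantees do not improve when actions share noise laws.

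Symmetric noise permits square-root regret (Zhong et al., 2021), because the median is then unbiased. We do not assume symmetry. For random-design regression, Tajdini et al. (2026b) obtain the dimension factor $d^{1/q}$ in the covariance norm. Elimination needs accuracy at every action, which is a stronger requirement.

The closest work is Anonymous (2026). We take from it the list-testing argument, the use of separate channels for shared and direct evidence, and the choice of DeVore's (2007) codes. Its algorithm is also one of our subroutines. That paper remarks that its proof would yield only $d^{1/q}$ with a single channel. Our scale theorem exhibits a model in which this loss is real.

Our three-law example uses the equiangular lines of de Caen (2000), in the form given by Greaves et al. (2016). The shortlist bound is an approximate, one-sided version of the polynomial method for few-distance sets (Delsarte et al., 1977). Its determinant step follows the standard argument for the linear eluder dimension (Russo & Van Roy, 2013).

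## 3 Main Results

### 3.1 Setting and Notation

Write $\mu(a)=a^\top\theta$. The regret of a policy playing $a_1,\dots,a_T$ is $\mathbb E\sum_t(\max_{\mathcal A}\mu-\mu(a_t))$. Let $\mathfrak R_T(d,N)$ be the supremum, over action sets with $|\mathcal A|\le N$, of the minimax regret under (1.1). We define two restricted versions.

- For $\mathfrak R^{(m)}_T(d,N)$, the variables $\xi_a$ have at most $m$ distinct laws.
- For $\mathfrak R^{\rm sc}_T(d,N)$, each $\xi_a$ has the law of $\sigma(a)\xi$, where $\sigma(a)\in[0,1]$, $\mathbb E\xi=0$, and $\mathbb E|\xi|^p\le1$.

The policy knows $p,T,\mathcal A$ and the model, including $m$. It does not know the laws, their assignment, or the scales. Constants $c,C,d_0$ depend only on $p$ and the other parameters declared fixed.

Let $f(H,n)=H\log(1+n/H)$, so that $F(d,N)^q=f(d^{q/2},N)\le N$. The function $f$ increases in both arguments and is homogeneous of degree one. Changing either argument by a constant factor therefore changes $f$ by at most a constant factor.

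We use one bandit result without proof.

**Fact** (Anonymous, 2026, Corollary B.2). *On every set of $N\ge2$ actions in $B_2^d$, Hybrid FTRL has regret at most $C_p\min\{T,F(d,N)T^{1/p}\}$ under (1.1).*

### 3.2 The Minimax Rates

Set $e_2=1$, and for $m\ge3$ set

$$e_m=\max\Big\{2,\ \frac{m-1}2,\ \frac{(m-1)(q-1)}{m+q-3}\Big\}\le m-1.$$

**Theorem 3.1 (Few laws).** *Fix $1<p<2$ and $m\ge2$. Let $d\ge d_0$, and let $N\ge2$ be arbitrary.*

*(a) For every $T\ge1$,*
$$\mathfrak R^{(m)}_T(d,N)\ge c\min\big\{T,\ F(d,\min\{N,d^{e_m}\})\,T^{1/p}\big\}.$$
*This remains true if the learner knows the laws but not their assignment.*

*(b) For every $T\ge d^{C}$,*
$$\mathfrak R^{(m)}_T(d,N)\le C\,F(d,\min\{N,d^{m-1}\})\,T^{1/p}.$$

Let $m_*(p)$ be the least $m\ge2$ such that, for every fixed $B$, the regret $\mathfrak R_T^{(m)}(d,N)$ has the order (1.2) uniformly over large $d$, $2\le N\le d^B$, and $T\ge1$.

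**Corollary 3.2.** *For $d\ge d_0$ and $T\ge d^C$, the bounds of Theorem 3.1 match up to constants for every $N\ge2$ if $m\le3$, if $p>4/3$, or if $m>q+1$. Moreover,*
$$\lfloor q/2\rfloor+2\le m_*(p)\le\lfloor q\rfloor+2,$$
*and $m_*(p)=3$ if and only if $p>4/3$.*

*Proof.* The cap in (a) is inactive for $T\ge d^{m-1}$. If $m\le3$, then $e_m=m-1$ and the bounds agree.

If $m\ge3$ and $q<4$, or if $m>q+1$, then $e_m>q/2$. The two factors coincide for $N\le d^{e_m}$, and both have order $\sqrt d(\log d)^{1/q}$ for larger $N$. So does $F(d,N)$ for $d^{e_m}\le N\le d^B$. Hence these values of $m$ reproduce (1.2).

If $m-1\le q/2$, the factor in (b) is at most $\sqrt d=o(F(d,d^q))$. Such an $m$ does not reproduce (1.2). □

**Theorem 3.3 (One shape, varying scales).** *Fix $1<p<2$ and $B\ge1$. Let $d\ge d_0$, $d\le N\le d^B$, and $T\ge1$. Put $\tau=\min\{T,N\}$ and*
$$\Phi=\min\{\tau,\sqrt d\,\tau^{1/p}\}+\min\{T,d^{1/q}T^{1/p}\}.$$
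*Then $c\,\Phi\le\mathfrak R_T^{\rm sc}(d,N)\le C\,\Phi\log d$. If also $N\ge d^{B'}$ for a fixed $B'>1$ and $T\ge N^2$, then*
$$\mathfrak R_T^{\rm sc}(d,N)=\Theta\big((d\log d)^{1/q}T^{1/p}\big).$$

For example, if $d\le N\le d^{q/2}$, the regret has order $N$, up to a logarithm, throughout $N\le T\le N(N/d)^{p-1}$.

**Scope of the theorems.** Theorem 3.1 leaves a gap when $p\le4/3$ and $4\le m\le q+1$. Its algorithm is not claimed to be computationally efficient. We do not optimize the horizon exponent in (b), but Section 4.4 shows that the horizon condition cannot simply be removed.

### 3.3 Comparison with Previous Bounds

Table 1 takes $N=\lfloor d^B\rfloor$ with fixed $B>q/2$, and $T\ge d^C$. In every row, multi-armed instances give the lower factor $d^{1/q}$, while (1.2) gives the upper factor $\sqrt d(\log d)^{1/q}$.

*Table 1: Order of the minimax regret divided by $T^{1/p}$.*

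| Noise model | Factor proved here |
|---|---|
| Two laws | $d^{1/q}$ |
| One shape, varying scales | $(d\log d)^{1/q}$ |
| Three laws, $p\le4/3$ | $d^{2/q}$ |
| Three laws, $p>4/3$ | $\sqrt d\,(\log d)^{1/q}$ |

Counting the laws in the construction of Anonymous (2026) yields the term $(m-1)/2$ in $e_m$. That term, and hence the bound $m_*\le\lfloor q\rfloor+2$, is implicit there. At $m=3$, it gives only the multi-armed rate. The other two terms of $e_m$ and the upper bounds are, to our knowledge, new.

## 4 Lower Bounds: Hiding the Assignment of Noise Laws

The hard instances have unit actions $v_1,\dots,v_n$ and parameter $\theta=\rho v_U$, with $U$ uniform on $[n]$. The noise law of action $i$ depends only on $v_i^\top v_U$. The number of laws is therefore at most the number of distinct Gram entries, including the diagonal.

### 4.1 Lower Bounds from a Gram Matrix

**Theorem 4.1.** *Let $n\ge128$ unit vectors satisfy $|v_i^\top v_j|\le\kappa$ for $i\ne j$, where $0<\kappa\le1/4$. For every $T\ge1$, the minimax regret on this set is at least:*

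*(i) $c\min\{T,f((4\kappa)^{-q},n)^{1/q}T^{1/p}\}$ with $m$ known laws, if the Gram matrix has at most $m$ distinct entries;*

*(ii) $c\min\{T,f(\kappa^{-2},n)^{1/q}T^{1/p}\}$ in the scale model;*

*(iii) $c\min\{\tau,\kappa^{-1}\tau^{1/p}\}$ in the scale model, where $\tau=\min\{T,n\}$.*

For sparse Gram matrices, an averaged bound is more useful. It is proved in Appendix A.

**Lemma 4.2.** *Let $n\ge2$ unit vectors have a Gram matrix with at most $m$ distinct entries and off-diagonal entries in $[0,1/2]$. Suppose that $\sum_u(v_i^\top v_u)^q\le A$ for all $i$. Then the minimax regret with $m$ known laws is at least $c\min\{T,(n/A)^{1/q}T^{1/p}\}$.*

### 4.2 A Reward Channel That Changes Only the Scale

For $0<\ell\le1/8$, put $r_\ell=(8\ell)^q$. Let $G_\ell$ be Bernoulli with mean $r_\ell$, and let $\omega$ be an independent unit exponential. Define $Z_\ell=(\ell/r_\ell)G_\ell\,\omega$. Then $\mathbb EZ_\ell=\ell$ and $\mathbb EZ_\ell^p\le2\cdot8^{-p}$, so $\|Z_\ell-\ell\|_p\le1/2$.

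For $|x|\le\ell/4$, define

$$X_\ell(x)=\Big(\frac12+\frac x\ell\Big)Z_\ell-\frac\ell2=x+\Big(\frac12+\frac x\ell\Big)(Z_\ell-\ell).$$

This reward has mean $x$, and its noise is $Z_\ell-\ell$ times a scale in $[1/4,3/4]$. When $G_\ell=0$, it equals $-\ell/2$ regardless of $x$. With $t=2x/\ell\in[-1/2,1/2]$, the relative entropy between exponentials gives

$$\mathrm{KL}\big((G_\ell,X_\ell(x))\,\|\,(G_\ell,X_\ell(0))\big)=r_\ell\big(t-\log(1+t)\big)\le r_\ell t^2.\tag{4.1}$$

### 4.3 List Testing and Proof of Theorem 4.1

Let $I_t$ be the index played in round $t$, and let $J$ be an independent uniform round. The next lemma abstracts Lemmas 4.2 and 4.3 of Anonymous (2026). Appendix A includes its proof.

**Lemma 4.3.** *For $u,i\in[n]$, let $P_{u,i}$ and $Q_{u,i}$ be laws of a pair $(G,Y)$ in which $G$ is Bernoulli with mean $r$. Suppose that their conditional laws of $Y$ agree unless $i=u$ and $G=1$. Suppose also that $\mathrm{KL}(Q_{u,i}\|Q_0)\le\iota$ for one fixed $Q_0$. If $Tr+1<n$, every policy run under $P_U$ satisfies*
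$$\Pr(I_J=U)\le\frac{T\iota+\log2}{\log(n/(Tr+1))}.\tag{4.2}$$

*Proof of Theorem 4.1.* Let $\rho\le1/32$. Each action $i\ne u$ pays $X_\ell(\rho v_i^\top v_u)$ and has gap at least $3\rho/4$. The three constructions are as follows.

| Part | $\ell$ | Reward of action $u$ | $G$ | $r$ | $\iota$ |
|---|---|---|---|---|---|
| (i) | $4\rho\kappa$ | $X_\ell(0)+Z_\rho$ | $G_\rho$ | $(8\rho)^q$ | $r(4\kappa)^q$ |
| (ii) | $4\rho$ | $X_\ell(\rho)$ | $G_\ell$ | $(32\rho)^q$ | $r\kappa^2$ |
| (iii) | $4\rho\kappa$ | $\rho+\frac34(Z_\ell-\ell)$ | $1$ | $1$ | $(32\rho\kappa)^q/4$ |

In (i), $(G_\rho,Z_\rho)$ is drawn at every pull, independently of $X_\ell$. All instances satisfy (1.1), by Minkowski's inequality in case (i). Those in (i) use at most $m$ laws, and those in (ii) and (iii) belong to the scale model.

Obtain $Q_u$ by replacing the reward of action $u$ with $X_\ell(0)$, and let $Q_0$ be the law of $(G,X_\ell(0))$. By (4.1), Lemma 4.3 applies with the listed $r$ and $\iota$.

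In (i) and (ii), we have $\iota=r/H$, where $H=(4\kappa)^{-q}\ge1$ or $H=\kappa^{-2}$, respectively. Put $x=n/H$ and

$$\rho=\tfrac1{32}\min\big\{1,\ (f(H,n)/(8T))^{1/q}\big\}.$$

Then $Tr\le\frac18H\log(1+x)$. Since $\log(1+x)\le x/\sqrt{1+x}$, $x\le n$, and $n\ge128$, both $Tr/n$ and $1/n$ are at most $1/(8\sqrt{1+x})$. The right side of (4.2) is therefore at most

$$\frac{\frac18\log(1+x)+\log2}{\frac12\log(1+x)+2\log2}\le\frac12.$$

The regret averaged over $U$ is at least $3\rho T/8$, which proves (i) and (ii).

For (iii), consider only the first $T'=\min\{T,\lfloor n/4\rfloor-1\}\ge\tau/8$ rounds. Take $\rho=\frac1{32}\min\{1,\kappa^{-1}(T')^{-1/q}\}$. Then (4.2) is at most $(1/4+\log2)/\log4<3/4$, so these rounds cost at least $3\rho T'/16$. □

### 4.4 Action Sets with Few Inner Products

*Proof of Theorem 3.1(a).* Lemma 4.2, applied to $\min\{N,d\}$ orthonormal vectors, settles both $m=2$ and $N<128$. Otherwise we use one construction for each term of $e_m$. In each case we keep at most $N$ vectors and pad them with zeros to dimension $d$.

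**Equiangular lines.** For $k=4^j$, $j\ge1$, there are $k(k/2+1)$ unit vectors in $\mathbb R^{3k/2+1}$ with pairwise inner products $\pm1/(\sqrt k+1)$ (Greaves et al., 2016, Theorem 2.5(a)). Choose the largest $k$ that fits. The Gram matrix has at most three distinct entries, with $n\ge c\min\{N,d^2\}$ and $\kappa\le C/\sqrt d$. Theorem 4.1(i) gives the exponent $2$.

**Polynomial graphs.** Put $s=m-1\ge2$. Take a field whose size $w$ is a power of two, and fix $k$ evaluation points with $4s\le k\le w$. To each polynomial of degree less than $s$, associate the indicator of its graph over these points, divided by $\sqrt k$.

This gives $w^s$ unit vectors in $\mathbb R^{kw}$. Distinct polynomials agree in at most $s-1$ points, so the Gram entries lie in the $m$-element set $\{0,1/k,\dots,(s-1)/k,1\}$. With $k=w\in(\sqrt d/2,\sqrt d]$ and $\kappa=s/k$, Theorem 4.1(i) gives the exponent $s/2$.

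**Shortened graphs.** The third term of $e_m$ exceeds $s/2$ only if $s<q$. In that case put $\beta=(s-1)/(q-1)\in(0,1)$. Take the largest $w$ with $2w^{1+\beta}\le d$, and let $k=\lceil w^\beta\rceil$.

Exactly $w^{s-1}$ polynomials take a given value at a given point, so $\sum_uv_i^\top v_u=w^{s-1}$. Hence

$$\sum_u(v_i^\top v_u)^q\le1+(s/k)^{q-1}w^{s-1}\le1+s^{q-1}.$$

This bound also holds for subsets. Since $w^s\ge cd^{s(q-1)/(s+q-2)}$, Lemma 4.2 gives the third exponent. □

*Proof of the lower bounds in Theorem 3.3.* Use polynomial graphs with $k=w\in(\sqrt d/2,\sqrt d]$ and $s=\lceil2B\rceil+1$. For large $d$, they supply $N$ vectors with $\kappa\le C/\sqrt d$. Theorem 4.1(iii) gives the first term of $\Phi$. Part (ii) gives $c\min\{T,f(d,N)^{1/q}T^{1/p}\}$. Finally, $f(d,N)\ge d\log2$, and $f(d,N)\ge(B'-1)d\log d$ when $N\ge d^{B'}$. □

**Why a horizon condition is needed.** On the equiangular set, construction (iii) uses only two laws, with scales $1/4$ and $3/4$. At $N=T=d^2$, it forces regret $c\min\{d^2,d^{1/2+2/p}\}$. This exceeds the two-law rate $d^{1/q}T^{1/p}=d^{1+1/p}$ by a power of $d$.

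## 5 Upper Bounds via Shortlisting and Bias Cancellation

Medians can be estimated much faster than means. Both algorithms use medians to narrow down the possible mean vectors, and only then pay for accurate mean estimation.

### 5.1 Estimation Tools

For independent centered variables, von Bahr & Esseen (1965) proved

$$\mathbb E\Big|\sum_iX_i\Big|^p\le2\sum_i\mathbb E|X_i|^p.\tag{5.1}$$

By *boosting* we mean taking the median of $O(\log(1/\delta))$ independent copies of an estimate. This lowers its failure probability from $1/4$ to $\delta\le1/2$. Together with (5.1), it estimates one mean to accuracy $\varepsilon\le1$ in $C\varepsilon^{-q}\log(1/\delta)$ pulls.

Appendix B proves the next two lemmas. The second is a known volumetric-spanner bound (Hazan & Karnin, 2016; Bhaskara et al., 2023).

**Lemma 5.1.** *Let $W_n$ be the median of three independent averages, each of $n$ independent copies of a noise variable satisfying (1.1). Then $\mathbb EW_n^2\le C_1^2n^{-2/q}$, where $C_1$ depends only on $p$.*

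**Lemma 5.2.** *Let $V$ be a space of real functions on a finite set $S$, with $\dim V\le D$. There are at most $2D$ points $x_j\in S$, possibly repeated, and coefficients $\lambda_j(a)$ such that*
$$g(a)=\sum_j\lambda_j(a)g(x_j),\qquad\sum_j\lambda_j(a)^2\le1\qquad(g\in V,\ a\in S).$$

We call these points a *spanner* for $V$. Note that $\sum_j|\lambda_j(a)|\le\sqrt{2D}$. Estimating each point of a spanner for linear functions to accuracy $\varepsilon/\sqrt{2d}$ therefore estimates all means in $S$ to accuracy $\varepsilon$. With failure probability $\delta$, the number of pulls is at most

$$Cd^{1+q/2}\varepsilon^{-q}\log(2d/\delta).\tag{5.2}$$

We also use standard phased elimination. Phase $j\ge1$ pulls only active actions and estimates their means to accuracy $2^{-j}$. It keeps those whose estimate is within $2\cdot2^{-j}$ of the largest. If the first $j$ phases are accurate, an optimal action survives and all survivors have gap at most $4\cdot2^{-j}$.

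### 5.2 The Shortlist Algorithm

Let $y(a)$ be the expected median of three pulls of $a$. The bias $y(a)-a^\top\theta$ depends only on the law of $\xi_a$, so it takes at most $m$ values. Call a function *$(k,\zeta)$-valued* on a set if its values there lie within $\zeta$ of at most $k$ real numbers, called centers.

Set

$$\alpha=\frac{q-2}{4q},\quad\gamma=\min\Big\{\frac1{2q},\frac{\alpha}{4m^4}\Big\},\quad\varepsilon=T^{-1/q},\quad R=T^\gamma\varepsilon,\quad\eta=R^{q/2}.$$

To *measure* a set $E$ means to compute $\widehat y$ with $|\widehat y-y|\le\eta$ on $E$, with failure probability at most $1/T$. By Lemma 5.1, averaging, and boosting, this takes $C|E|R^{-q}\log(|E|T)$ pulls.

The operation $\mathrm{Scan}(E,\Theta,\text{score})$ visits $E$ in nonincreasing order of score. It retains $a$ if some *witness* $\vartheta\in\Theta$ satisfies

$$a^\top\vartheta>x^\top\vartheta+\varepsilon\quad\text{for every previously retained }x.$$

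If $\theta\in\Theta$, some retained action has mean within $\varepsilon$ of the best in $E$.

**Algorithm 1 (Shortlist).**

1. Run elimination using (5.2), with failure probability $T^{-2}$ per phase, through the first phase with $2^{-j}\le R$. Let $S$ be the survivors and $\widehat\mu$ the final estimates. After measuring a set $E\subset S$, write
$$\Theta(E)=\Big\{\vartheta:\ \max_{a\in S}|a^\top\vartheta-\widehat\mu(a)|\le R,\ \ \widehat y(a)-a^\top\vartheta\text{ is }(m,\eta)\text{-valued on }E\Big\}.$$
2. Measure a spanner $S_0\subset S$ for the polynomials of degree at most $m^2$. Choose $\vartheta_0\in\Theta(S_0)$, and set $S_1=\mathrm{Scan}(S,\Theta(S_0),a^\top\vartheta_0)$.
3. Measure $S_1$, and set $S_2=\mathrm{Scan}(S_1,\Theta(S_1),\widehat y)$.
4. Run Hybrid FTRL on $S_2$, or play its only element if $|S_2|=1$.

If a parameter set is empty, the algorithm plays a fixed action. Step 2 removes the dependence on $N$, and Step 3 obtains the exponent $m-1$.

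### 5.3 Proof of Theorem 3.1(b)

Let $D_k=\binom{d+k}k\le(d+1)^k$ be the dimension of the polynomials of degree at most $k$. The following lemma limits the length of a scan.

**Lemma 5.3 (Approximate few-value bound).** *Let $0<\varepsilon\le R$ and $\zeta>0$. Let $x_1,\dots,x_n\in\mathbb R^d$, and let $g_1,\dots,g_n$ be linear functions. Suppose that on these points each $g_i$ is $(k,\zeta)$-valued, with $|g_i|\le2R$ and*
$$g_i(x_i)\ge g_i(x_j)+\varepsilon/2\qquad(j<i).$$
*If $8D_{k-1}^2(20R/\varepsilon)^{2k}\,\zeta/R<1$, then $n<2D_{k-1}$.*

*Proof.* Write $D=D_{k-1}$ and $\Lambda=20R/\varepsilon$. The hypothesis implies $\zeta\le\varepsilon/8$. It suffices to rule out $n=2D$.

Let $\mathcal Z_i$ consist of the centers of $g_i$ that are within $\zeta$ of some $g_i(x_j)$ with $j<i$. Every $z\in\mathcal Z_i$ satisfies $g_i(x_i)-z\ge\varepsilon/4>\zeta$. The center nearest to $g_i(x_i)$ is thus excluded, so $|\mathcal Z_i|\le k-1$. Define

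$$M_{ij}=\prod_{z\in\mathcal Z_i}\frac{g_i(x_j)-z}{g_i(x_i)-z}.$$

Each row evaluates a polynomial of degree at most $k-1$. Hence $\operatorname{rank}M\le D$, while $M_{ii}=1$.

Every factor has absolute value at most $(4R+\zeta)/(\varepsilon/4)\le\Lambda$. When $j<i$, one factor has absolute value at most $4\zeta/\varepsilon\le\Lambda\zeta/R$. Put $\Gamma=\Lambda^k$ and $\delta=\Gamma\zeta/R\le\Gamma$. Then $|M_{ij}|\le\Gamma$ everywhere, and $|M_{ij}|\le\delta$ below the diagonal.

Let $u_j$ be the columns of $M$, and set $V_i=\delta^2I+\sum_{j<i}u_ju_j^\top$. Then $(V_i)_{ii}\le n\delta^2$. Cauchy–Schwarz gives $1=M_{ii}^2\le(V_i)_{ii}\,u_i^\top V_i^{-1}u_i$, so

$$\frac{\det V_{i+1}}{\det V_i}=1+u_i^\top V_i^{-1}u_i\ge\frac1{n\delta^2}.$$

The matrix $MM^\top$ has rank at most $D$ and trace at most $n^2\Gamma^2$. Therefore

$$(n\delta^2)^{-2D}\le\frac{\det V_{n+1}}{\det V_1}\le\Big(\frac{2n^2\Gamma^2}{\delta^2}\Big)^D.$$

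This gives $32D^4\Gamma^2\delta^2\ge1$, contradicting the hypothesis $8D^2\Gamma\delta<1$. □

**Calibration.** Put $\zeta=5R(D_{m^2}\eta/R)^{1/m^2}$. Since $R\le T^{-1/(2q)}$, we have $\eta/R\le T^{-\alpha}$. Hence

$$8D_{m^2}^2(20R/\varepsilon)^{2m^2}\,\zeta/R\le Cd^{2m^2+1}T^{-\alpha/(2m^2)}<1\tag{5.3}$$

once $T$ exceeds a sufficiently large power of $d$. This is the numerical hypothesis of Lemma 5.3 for every $k\le m^2$. It also implies $D_{m^2}\eta\le R$ and $2\eta\le\zeta\le\varepsilon/8$.

Work on the event that all estimates in Steps 1–3 are accurate, continuing those steps beyond round $T$ for the analysis if necessary. This event has probability at least $1-3/T$. On it, $\theta$ belongs to both parameter sets, and every action in $S$ has gap at most $4R$.

**The first scan.** List $S_1$ in order as $x_1,x_2,\dots$, with witnesses $\vartheta_i$. Let $g_i(a)=a^\top(\vartheta_i-\vartheta_0)$. Then $|g_i|\le2R$ on $S$, and the scan order gives $g_i(x_i)>g_i(x_j)+\varepsilon$ for $j<i$.

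On $S_0$, the function $g_i$ is a difference of two $(m,\eta)$-valued functions, so it is $(m^2,2\eta)$-valued. Let $z_1,\dots,z_h$ be the centers actually used. Then $1\le h\le m^2$ and $|z_l|\le3R$.

The polynomial $\prod_l(g_i-z_l)$ is bounded in absolute value by $2\eta(5R)^{h-1}$ on $S_0$. By the spanner property, it is bounded on all of $S$ by

$$2\sqrt{2D_{m^2}}\,\eta(5R)^{h-1}\le(5R)^hD_{m^2}\eta/R\le\zeta^h.$$

At every point of $S$, some factor is therefore at most $\zeta$ in absolute value. Thus $g_i$ is $(m^2,\zeta)$-valued on $S$, and Lemma 5.3 gives $|S_1|\le2D_{m^2}$.

**The second scan.** Fix one true noise law, with median bias $b$. List in order the elements $x_1,x_2,\dots$ of $S_2$ having that law. Let $\vartheta_i$ be their witnesses, and put $g_i(a)=a^\top(\vartheta_i-\theta)$.

On these points, $|\widehat y(a)-a^\top\theta-b|\le\eta$. Hence $g_i$ is $(m,2\eta)$-valued there, and $|g_i|\le2R$. The scan order gives

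$$g_i(x_i)-g_i(x_j)>\varepsilon-2\eta\ge\varepsilon/2\qquad(j<i).$$

Applying Lemma 5.3 to each law yields $|S_2|\le\min\{N,2mD_{m-1}\}$.

**Regret.** By (5.2) and the measurement cost, Steps 1–3 contribute at most

$$C(d^{1+q/2}+D_{m^2})R^{1-q}\log T.$$

Since $R^{1-q}=T^{1/p-(q-1)\gamma}$, this is at most $T^{1/p}$ for $T\ge d^C$, after enlarging the exponent. The two scans lose at most $2\varepsilon T=2T^{1/p}$. Relative to the best action in $S_2$, Hybrid FTRL contributes at most $CF(d,\min\{N,d^{m-1}\})T^{1/p}$. The failure event contributes at most $6$. □

### 5.4 The Upper Bound for Varying Scales

In the scale model, the biases of all our robust statistics are multiples of one unknown function $\sigma$. We use this to place $\mu$ near a known space of dimension at most four.

**Lemma 5.4.** *In the scale model, let $S\subset\mathcal A$, $0<\varepsilon\le1$, and $0<\delta\le1/2$. With probability at least $1-\delta$, all means in $S$ can be estimated to accuracy $\varepsilon$ using at most*
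$$C\big(d\varepsilon^{-q}+\min\{N,d^{q/2}\varepsilon^{-q}\}\big)\log(N/\delta)$$
*pulls from $S$.*

*Proof.* Take a spanner for linear functions on $S$, and write $Lg(a)=\sum_j\lambda_j(a)g(x_j)$. Then $L\mu=\mu$. We use the cheaper of two procedures.

The first averages $n$ pulls at each $x_j$ and applies $L$. By (5.1), its error at any action has $p$-th moment at most $2n^{1-p}(2d)^{1-p/2}$. Taking $n=\lceil Cd^{q/2-1}\varepsilon^{-q}\rceil$ and boosting costs $Cd^{q/2}\varepsilon^{-q}\log(N/\delta)$ pulls.

For the second, let $n=\lceil\varepsilon^{-q}\rceil$ and form $W_n$ from the common variable $\xi$. Put $b_n=\mathbb EW_n$ and $h=\mathbb E|W_1-W_1'|$, where $W_1'$ is an independent copy. Lemma 5.1 gives $|b_n|\le C_1\varepsilon$. Consider

$$g_1=\mu+b_n\sigma,\qquad g_2=\mu+b_1\sigma,\qquad g_3=h\sigma.$$

At any action, $O(n)$ pulls give unbiased estimates of these three values with variance $O(\varepsilon^2)$:

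- For $g_1$, take the median of three averages of $n$ pulls.
- For $g_2$, average $n$ medians of three pulls.
- For $g_3$, average $n$ absolute differences of two such medians.

Do this independently at each $x_j$ and apply $L$. The variances remain $O(\varepsilon^2)$, because $\sum_j\lambda_j(a)^2\le1$. Boosting yields functions $\phi_1,\phi_2,\phi_3$ with $\|\phi_k-Lg_k\|_\infty\le C\varepsilon$, using $Cdn\log(N/\delta)$ pulls.

Also boost the median of three pulls at every action of $S$, using $CN\log(N/\delta)$ pulls. By Markov's inequality, the result $\phi_4$ satisfies $\|\phi_4-\mu\|_\infty\le4\mathbb E|W_1|$. With suitable constants, all four bounds hold together with probability at least $1-\delta/2$.

On this event, $\mu$ is uniformly within $C\varepsilon$ of $V=\operatorname{span}(\phi_1,\dots,\phi_4)$. Indeed:

- If $h\ge\varepsilon$, then $\mu=Lg_1-(b_n/h)Lg_3$, and $|b_n/h|\le C_1$.
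- If $|b_1|\ge2C_1\varepsilon$, then $\mu=(b_1Lg_1-b_nLg_2)/(b_1-b_n)$, with both coefficients at most $2$ in absolute value.
- Otherwise, Jensen's inequality gives $\mathbb E|W_1|\le|b_1|+h\le C\varepsilon$, so $\phi_4$ suffices.

The learner need not know which case holds. It takes a spanner for $V$, which has at most eight points, and estimates their means to accuracy $\varepsilon$ with fresh pulls and total failure probability $\delta/2$. Extrapolating with the spanner coefficients gives uniform error at most $\sqrt8\,\varepsilon+(1+\sqrt8)C\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

*Proof of the upper bounds in Theorem 3.3.* For $T\le N$, use Hybrid FTRL. For $N<T<d\log N$, the bound $2T$ suffices because $\Phi\ge d$.

Otherwise, let $j_*\ge0$ be the largest integer with $2^{qj_*}\le T/(d\log N)$. Run $j_*$ elimination phases using Lemma 5.4 with $\delta_j=4^{j-j_*-1}$, and then play any survivor. Let $n_j$ be the pull budget of phase $j$. If phase $j$ is the first to fail, every later gap is still at most $8\cdot2^{-j}$. The regret is therefore at most

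$$\sum_{j=1}^{j_*}8\cdot2^{-j}(n_j+\delta_jT)+4\cdot2^{-j_*}T.$$

We have $\sum_j2^{-j}\delta_j\le2^{-j_*}$ and $\log(N/\delta_j)\le C(\log N+j_*-j)\le C\log T$. The part $d2^{qj}$ of $n_j$ contributes at most $Cd2^{(q-1)j_*}\log N\le C2^{-j_*}T$. For the other part, splitting at $2^{-j}=\sqrt dN^{-1/q}$ gives

$$\sum_{j\ge1}\min\{N2^{-j},d^{q/2}2^{(q-1)j}\}\le C\min\{N,\sqrt dN^{1/p}\}.$$

Consequently,

$$\mathfrak R_T^{\rm sc}(d,N)\le C(d\log N)^{1/q}T^{1/p}+C\min\{N,\sqrt dN^{1/p}\}\log T.$$

If $T\le N^2$, then $\log T\le2B\log d$. If $T\ge N^2$, the last term is at most $C\sqrt T\log T\le CT^{1/p}$. Both assertions follow. □

## 6 Conclusion

For $p>4/3$ and polynomially many actions, the full heavy-tailed lower bound needs exactly three noise laws. As $p$ approaches one, the required number grows like $1/(p-1)$. A single shape with varying scales does not suffice at long horizons, whereas construction (i) of Section 4.3 uses only two shapes.

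Two gaps remain: the rate for $4\le m\le q+1$ when $p\le4/3$, and the logarithmic factor in Theorem 3.3. The first would be closed by sets of order $d^{m-1}$ unit vectors with only $m-1$ distinct pairwise inner products, all of size $O(d^{-1/2})$.

## A Testing Lemmas for the Lower Bounds

*Proof of Lemma 4.2.* Set $\rho=\frac12\min\{1,(n/(4AT))^{1/q}\}$. We use two-point laws in the style of Bubeck et al. (2013). An action of mean $x>0$ pays $x(2x)^{-q}$ with probability $(2x)^q$, and zero otherwise. An action of mean zero always pays zero. The raw $p$-th moment is at most $2^{-p}$, so the centered moment is at most one.

Let $I_t^0$ be the indices the policy would play if all rewards were zero. They are independent of $U$, and the actual run follows them until its first nonzero reward. The probability that any nonzero reward occurs is at most

$$\sum_{t=1}^T\mathbb E\big(2\rho\,v_{I_t^0}^\top v_U\big)^q\le T(2\rho)^qA/n\le1/4.$$

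Hence $\Pr(I_J=U)\le1/n+1/4\le3/4$. Every other action has gap at least $\rho/2$, so the average regret is at least $\rho T/8$. □

*Proof of Lemma 4.3.* Run the policy under $Q_U$. Let $\mathcal D$ contain its seed, its actions, all pairs $(G_t,Y_t)$, and $J$. Define the list $\mathcal L=\{I_t:G_t=1\}\cup\{I_J\}$, whose expected size is at most $Tr+1$.

Couple this run with the run under $P_U$ by sharing $U$, $J$, the seed, and the gates. Share the rewards as well whenever their conditional laws agree. The runs coincide until the first round with $I_t=U$ and $G_t=1$. If that round occurs, then $U\in\mathcal L$. Otherwise the two runs have the same $I_J$. Thus

$$\Pr_P(I_J=U)\le s:=\Pr_Q(U\in\mathcal L).$$

The chain rule against $Q_0$ gives $I(U;\mathcal D)\le T\iota$. Under the product of the marginals of $U$ and $\mathcal D$, the event $U\in\mathcal L$ has probability $v\le(Tr+1)/n$. By data processing,

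$$T\iota\ge\mathrm{kl}(s\|v)\ge s\log(1/v)-\log2,$$

which proves (4.2). □

## B Estimation Lemmas for the Upper Bounds

*Proof of Lemma 5.1.* By (5.1) and Markov's inequality, each average exceeds $tn^{-1/q}$ in absolute value with probability at most $2t^{-p}$. For the median to do so, at least two averages must do so. This has probability at most $12t^{-2p}$. Therefore

$$n^{2/q}\,\mathbb EW_n^2\le1+\int_1^\infty24t^{1-2p}\,dt=1+\frac{12}{p-1}.\qquad\square$$

*Proof of Lemma 5.2.* Let $r=\dim V$. The case $r=0$ is trivial. Otherwise, collect a basis of $V$ into a map $\phi:S\to\mathbb R^r$. Choose $x_1,\dots,x_{2r}$ to maximize the determinant of $M=\sum_j\phi(x_j)\phi(x_j)^\top$. This determinant is positive.

Write $t(a)=\phi(a)^\top M^{-1}\phi(a)$. Since $\sum_jt(x_j)=r$, some $j$ has $t(x_j)\le1/2$. Replacing that point by any $a\in S$ multiplies the determinant by

$$(1-t(x_j))(1+t(a))+\big(\phi(a)^\top M^{-1}\phi(x_j)\big)^2.$$

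Maximality therefore gives $t(a)\le1$. The coefficients $\lambda_j(a)=\phi(a)^\top M^{-1}\phi(x_j)$ satisfy $\sum_j\lambda_j(a)\phi(x_j)=\phi(a)$ and $\sum_j\lambda_j(a)^2=t(a)\le1$. □
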